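# Tight Time Complexities under Arbitrary Computation Dynamics: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Tyurin (2025) proved tight lower bounds on the time that parallel workers with arbitrarily varying speeds need to find a stationary point of a smooth function from stochastic gradients. We derive both the homogeneous and the heterogeneous bound from one short, self-contained counting argument. The hard function is a chain of wide blocks, and a stochastic gradient exposes a limited number of coordinates of the current block, whatever the noise. The proof needs no random waiting times, no concentration inequalities, and no random allocation of functions to workers. It also gives more: the bounds hold for every realization of the noise, with fixed local functions, time-independent oracles, and no logarithmic loss.

## 1 Introduction

The speed of a worker in a distributed system may drift, oscillate, or drop to zero. Tyurin (2025), cited below as [T], determined the time complexity of nonconvex stochastic optimization under any such behavior. The upper bounds take a few lines. The lower bounds are the main result, and their proofs are long, especially when the workers hold different data. This paper gives a simpler proof of them.

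### 1.1 Problem setup

There are $n$ workers. They start at $0$ and seek a point with $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$, where $f:\mathbb R^d\to\mathbb R$. As in [T], the dimension $d$ is unrestricted.

**Assumption 1.1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 1.2 (Homogeneous setup).** Worker $i$ computes $g_i(x;\xi)$, where $\mathbb E\,g_i(x;\xi)=\nabla f(x)$ and $\mathbb E\|g_i(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 1.3 (Heterogeneous setup).** We have $f=\frac1n\sum_{i=1}^n f_i$. Worker $i$ computes $g_i(x;\xi)$, where $\mathbb E\,g_i(x;\xi)=\nabla f_i(x)$ and $\mathbb E\|g_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$ for all $x$.

### 1.2 Related Work

**Lower bounds with one worker.** Carmon et al. (2020) built a function whose coordinates must be discovered one after another. Arjevani et al. (2023) slowed each discovery by hiding the next coordinate behind a Bernoulli variable. We use none of their lemmas, but we borrow their ideas. These are a chain of gated terms, a gradient bound at the first unfinished term by alignment of signs, the rescaling of the chain, and noise placed only at its frontier.

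**Time complexities with $n$ workers.** Tyurin & Richtárik (2023) settled the case of constant speeds and introduced Rennala SGD and Malenia SGD. The closest work is [T], which has three lower bounds for varying speeds.

- Theorem 5.1 of [T] is the homogeneous bound. It rests on the construction above and a Chernoff bound for geometric waiting times.
- Theorem 6.1 of [T] is a heterogeneous bound. It cuts many chains into pieces, assigns the pieces to workers, and loses logarithmic factors.
- Theorem 6.2 of [T] removes the logarithms. Its local functions are random, and are assembled from the same Bernoulli variables that the oracles later use.

We take two ideas from [T]: dividing time into windows, and giving each worker a share inversely proportional to its work in the window. Wu & Luo (2026) treat the homogeneous setup with heavy-tailed noise, again by tracking the random discovery times of single coordinates. Tyurin (2026) describes Rennala SGD and Malenia SGD as one weighted method, whose stopping rule contains a quadratic form like the one in (9) below.

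**Blocks and sparsification.** Several of our ingredients occur in other lower bounds. Chains of blocks appear in Zhou et al. (2025) and Zhou (2026), and gates that depend on several coordinates appear in Tyurin (2025b). Agarwal et al. (2012) use an oracle that reveals one random coordinate, and Huang et al. (2022) use random sparsifiers to slow communication. Arjevani & Shamir (2015) divide the terms of a chain among workers. Counting discovered coordinates is standard for finite sums (Zhou & Gu, 2019). We know of no earlier proof of the bounds of [T] by counting alone.

## 2 Contributions

♠ We prove the homogeneous and heterogeneous lower bounds of [T] at full strength (Theorems 5.1 and 6.1). They are two choices of weights in a single statement, Theorem C.1.

♣ The proof uses no outside result. Its only probabilistic step is computing the mean and variance of a sparsified vector.

♦ The conclusions hold for every realization of the noise. The tight heterogeneous bound is attained by deterministic local functions, for which [T] loses logarithmic factors.

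## 3 Universal Computation Model

In the model of [T], worker $i$ has a non-negative, almost everywhere continuous power $v_i$. Its work up to time $t$ is the Riemann integral $V_i(t)=\int_0^t v_i(s)\,ds$. We only use that $V_i:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing. One stochastic gradient costs one unit of work. Put
$$N_i(s,t):=\lfloor V_i(t)-V_i(s)\rfloor,\qquad N(s,t):=(N_1(s,t),\dots,N_n(s,t)).$$

These integers are non-decreasing and right-continuous in $t$, so the minima over $t$ below are attained whenever the sets are non-empty. We put $\min\emptyset=\infty$, and a sequence of times that reaches $\infty$ stays there. The harmonic mean is
$$H(b):=\Big(\frac1n\sum_{i=1}^n\frac1{b_i}\Big)^{-1},$$
with the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$.

## 4 Preliminaries

We use Protocol 2 of [T]. Initially $t^0=0$ and all workers are idle. At step $j=0,1,\dots$, the algorithm has seen the replies $g^1,\dots,g^j$. It chooses a finite time $t^{j+1}\ge t^j$, a worker $i$, a point $x^j$, and whether to interrupt that worker. The reply $g^{j+1}$ is determined as follows.

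- An interrupted worker becomes idle and replies $0$.
- Otherwise, an idle worker stores $(s,x)=(t^{j+1},x^j)$, becomes busy, and replies $0$.
- Otherwise, the worker is busy with a stored pair $(s,x)$. If $V_i(t^{j+1})-V_i(s)<1$, it replies $0$. If not, it replies $g_i(x;\xi)$ with a fresh sample $\xi$ and becomes idle.

The computations of one worker do not overlap. Hence
$$\text{worker } i \text{ both starts and delivers at most } N_i(s,t) \text{ stochastic gradients within } [s,t].\tag{1}$$

**Definition 4.1.** An algorithm is *zero-respecting* if $\operatorname{supp}x^j\subseteq\bigcup_{p=1}^j\operatorname{supp}g^p$ for all $j\ge0$.

Following [T], the steps completed by time $t$ form the set $S_t:=\{j\ge0:t^j\le t\}$. The model of [T] also lets $g_i$ and the law of $\xi$ depend on time. We will not need this freedom.

Throughout, $\ell\ge2$ is the universal constant of Lemma B.1, and
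$$c_1:=\frac1{8\ell},\qquad K:=\Big\lfloor c_1\frac{L\Delta}{\varepsilon}\Big\rfloor .$$
We fix arbitrary powers $\{v_i\}$ and parameters $L,\Delta,\varepsilon>0$ and $\sigma^2\ge0$ with $\varepsilon<c_1L\Delta$. Thus $K\ge1$.

## 5 Homogeneous Setup

Informally, a method must wait through order $L\Delta/\varepsilon$ periods, in each of which the workers together finish order $\max\{\sigma^2/\varepsilon,1\}$ stochastic gradients.

**Theorem 5.1.** *Let $\underline t_0=0$ and*
$$\underline t_k:=\min\Big\{t\ge\underline t_{k-1}:\ \sum_{i=1}^nN_i(\underline t_{k-1},t)\ge\frac1{64}\max\Big\{\Big\lceil\frac{\sigma^2}{\varepsilon}\Big\rceil,1\Big\}\Big\}.\tag{2}$$
*There are $f$ and $\{g_i\}$ satisfying Assumptions 1.1 and 1.2 such that, for every zero-respecting algorithm and every realization of the noise,*
$$\|\nabla f(x^j)\|^2\ge2\varepsilon\quad\text{whenever }t^j<\underline t_K.\tag{3}$$
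*In particular,*
$$\mathbb E\Big[\inf_{j\in S_t}\|\nabla f(x^j)\|^2\Big]>\varepsilon\quad\text{for }t=\tfrac12\,\underline t_K.\tag{4}$$

Statement (4) is Theorem 5.1 of [T], with its universal constants equal to $c'=c_1$ and $c_2=1/64$.

### 5.1 Optimal algorithm

Let $\bar t_k$ be given by (2) without the factor $1/64$. Rennala SGD finds an $\varepsilon$-stationary point by time $\bar t_{\lceil24L\Delta/\varepsilon\rceil}$ ([T, Theorem 5.3], recalled in Appendix G). By Lemma F.1, $\underline t_K\ge\bar t_{\lfloor c_1L\Delta/(64\varepsilon)\rfloor}$. The lower and upper bounds are therefore terms of the same sequence, with indices of the same order.

## 6 Heterogeneous Setup

When the workers hold different data, the harmonic mean of their gradient counts takes the place of the arithmetic mean.

**Theorem 6.1.** *Let $\underline t_0=0$ and*
$$\underline t_k:=\min\Big\{t\ge\underline t_{k-1}:\ H\big(N(\underline t_{k-1},t)\big)\ge\max\Big\{\frac{\sigma^2}{32n\varepsilon},1\Big\}\Big\}.\tag{5}$$
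*There are deterministic functions $\{f_i\}$ and mappings $\{g_i\}$ satisfying Assumptions 1.1 and 1.3 such that (3) holds for every zero-respecting algorithm and every realization of the noise. In particular, (4) holds.*

This gives Theorem 6.2 of [T] with $c'=c_1$, $c_2=1/32$ and $c_3=1$, the distribution of functions being a point mass. It also implies Theorem 6.1 of [T] (see Appendix F).

### 6.1 Optimal method

Let $\bar t_k$ be given by (5) with $2\sigma^2/(n\varepsilon)$ in place of $\sigma^2/(32n\varepsilon)$. Malenia SGD finds an $\varepsilon$-stationary point by time $\bar t_{\lceil24L\Delta/\varepsilon\rceil}$ ([T, Theorem 6.4], recalled in Appendix G). Lemma F.1 gives $\underline t_K\ge\bar t_{\lfloor c_1L\Delta/(128\varepsilon)\rfloor}$, so the bounds match in the same sense.

## 7 Conclusion

Both lower bounds reduce to counting the coordinates that can be exposed in a time window. The cost is dimension: our homogeneous instance has $O(1+\sigma^2/\varepsilon)$ times as many coordinates as that of [T]. In the heterogeneous setup, the dimension depends on the computation powers, as it does in [T]. Like the theorems of [T], ours concern zero-respecting algorithms.

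## A Proof Techniques

### A.1 Proof techniques in the homogeneous setup

With a Bernoulli oracle, one lucky sample advances the chain, so a proof must bound how often the algorithm is lucky. We replace each coordinate of the chain by a block of $D$ coordinates. The next block stays hidden until more than half of the current block is non-zero. The oracle shows only $q$ coordinates of the current block, which costs variance of order at most $\varepsilon D/q$. Passing a block then takes more than $D/(2q)$ samples in every realization.

### A.2 Proof techniques in the heterogeneous setup

Luck does more damage here. An algorithm that gets ahead of schedule reaches terms held by workers who will be slow later but may be very fast now. The logarithms and the random allocation in [T] guard against this. Our oracle never lets the algorithm get ahead, so the $k$th term can be assigned to the $k$th window in advance. Each worker receives a real multiple of that term, so a single chain is enough.

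## B The Hard Function

Fix a smooth non-increasing function $\Psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac13]$ and $0$ on $[\frac12,\infty)$. For $D\in\mathbb N$, let $u=(1,\dots,1)/\sqrt D\in\mathbb R^D$. For $y,r\in\mathbb R^D$, put
$$\psi(y):=\Psi(\|y-u\|^2),\qquad\rho(r):=\sqrt{1+\|r\|^2}.$$
For $x=(x_1,\dots,x_K)\in(\mathbb R^D)^K$, set $x_0:=u$ and
$$r_k(x):=x_k-\psi(x_{k-1})u,\qquad h_k(x):=\rho(r_k(x))-\psi(x_{k-1}),\qquad F:=\sum_{k=1}^Kh_k.\tag{6}$$

Write $\nabla_k$ for the gradient in block $k$. The vector $\nabla\rho(r)=r/\rho(r)$ has norm at most $1$. The only blocks of $\nabla h_k$ that can be non-zero are
$$\nabla_kh_k=\nabla\rho(r_k)\qquad\text{and, for }k\ge2,\qquad\nabla_{k-1}h_k=-\beta_k\nabla\psi(x_{k-1}),\tag{7}$$
where $\beta_k:=1+\langle u,\nabla\rho(r_k)\rangle\in[0,2]$.

The points that have not passed block $k$ form the set
$$X_k:=\{x:\ |\operatorname{supp}x_k|\le D/2\ \text{ and }\ x_l=0\text{ for all }l>k\}.\tag{8}$$
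This set is invariant under multiplication by positive scalars.

**Lemma B.1.** *There is a constant $\ell\ge2$, independent of $K$ and $D$, for which the following hold.*

1. *$F\ge0$ and $F(0)\le K$.*
2. *$\nabla F$ is $\ell$-Lipschitz.*
3. *If $x\in X_k$, then $r_l(x)=0$ and $\nabla h_l(x)=0$ for all $l>k$.*
4. *If $x\in X_K$, then $\|\nabla F(x)\|\ge\frac12$.*

*Proof.* 1. We have $\rho\ge1\ge\psi$. Also, $h_k(0)=\sqrt{1+s^2}-s\le1$ for some $s\in[0,1]$.

2. The derivatives
$$\nabla\psi(y)=2\Psi'\cdot(y-u),\qquad\nabla^2\psi(y)=2\Psi'I+4\Psi''\cdot(y-u)(y-u)^\top$$
vanish unless $\|y-u\|\le1$. Their norms are therefore at most $C:=2\|\Psi'\|_\infty+4\|\Psi''\|_\infty$. The matrix $\nabla^2\rho=(I-\nabla\rho\nabla\rho^\top)/\rho$ has norm at most $1$, which handles $h_1$. For $k\ge2$, the Hessian of $h_k$ in $(x_{k-1},x_k)$ is
$$J^\top\nabla^2\rho(r_k)J-\beta_k\operatorname{diag}\big(\nabla^2\psi(x_{k-1}),0\big),\qquad J=\big[-u\nabla\psi(x_{k-1})^\top\ \ \ I\big].$$
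Its norm is at most $(1+C^2)+2C$. Terms $h_k$ of the same parity depend on disjoint blocks, so $\ell=2(1+C)^2$ works.

3. A vector $y$ with at least $D/2$ zero coordinates satisfies $\|y-u\|^2\ge\frac12$, so $\psi(y)=0$ and $\nabla\psi(y)=0$. For $l>k$, this applies to $y=x_{l-1}$. Since also $x_l=0$, the claim follows from (6) and (7).

4. As in part 3, $\|x_K-u\|^2\ge\frac12$. Take the least $k\ge1$ with $\|x_k-u\|^2>\frac13$. Then $\psi(x_{k-1})=1$, so $r_k=x_k-u$. By (7),
$$\nabla_kF(x)=\Big(\frac1{\rho(r_k)}-2\beta_{k+1}\Psi'(\|r_k\|^2)\Big)r_k,\qquad\text{where }\beta_{K+1}:=0.$$
Since $\Psi'\le0\le\beta_{k+1}$, we get $\|\nabla_kF(x)\|^2\ge\|r_k\|^2/(1+\|r_k\|^2)\ge\frac14$. ∎

## C One Lower Bound for Both Setups

**Theorem C.1.** *Let $0=\tau_0\le\dots\le\tau_K\le\infty$, and let*
$$m_{ki}:=\sup\{N_i(\tau_{k-1},t):\ \tau_{k-1}\le t<\tau_k\}\in\{0,1,\dots,\infty\},\qquad\sup\emptyset:=0.$$
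*Suppose that weights $\alpha_{ki}\ge0$ satisfy*
$$\sum_{i=1}^n\alpha_{ki}=n\qquad\text{and}\qquad\sum_{i=1}^nm_{ki}\alpha_{ki}^2\le\frac{\sigma^2}{32\varepsilon}\qquad\text{for }k=1,\dots,K.\tag{9}$$
*Then there are $\{f_i\}$ and $\{g_i\}$ satisfying Assumptions 1.1 and 1.3 such that every run of every zero-respecting algorithm has $\|\nabla f(x^j)\|^2\ge2\varepsilon$ whenever $t^j<\tau_K$. If all weights equal $1$, then $f_i=f$ for all $i$.*

*Proof.* **(Step 1: Functions).** By (9), $m_{ki}$ is finite whenever $\alpha_{ki}>0$. Choose $D\in\mathbb N$ with
$$D\ge4\sum_{i:\,\alpha_{ki}>0}m_{ki}\quad\text{for all }k.$$
Put $a=\sqrt{8\varepsilon}$ and $\lambda=a\ell/L$, and define
$$f_i(x):=a\lambda\sum_{k=1}^K\alpha_{ki}h_k(x/\lambda),\qquad\text{so that}\qquad f(x)=a\lambda F(x/\lambda).$$
By Lemma B.1, $\nabla f$ is $L$-Lipschitz, $f(0)-\inf f\le8\varepsilon\ell K/L\le\Delta$, and
$$\|\nabla f(x)\|^2\ge a^2/4=2\varepsilon\quad\text{for all }x\in X_K.\tag{10}$$

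**(Step 2: Stochastic gradients).** Let $\xi$ be uniform on $\{1,\dots,D\}$. For $1\le q\le D$, let $Q_q$ multiply the coordinates $\xi+1,\dots,\xi+q$ (mod $D$) of a vector by $D/q$ and set the others to zero. Each coordinate is kept with probability $q/D$. Hence
$$\mathbb E\,Q_qz=z,\qquad\mathbb E\|Q_qz-z\|^2=(D/q-1)\|z\|^2.$$

Set $q_{ki}:=0$ if $\alpha_{ki}=0$. Otherwise, set
$$q_{ki}:=\min\big\{D,\ \lceil8\varepsilon\alpha_{ki}^2D/\sigma^2\rceil\big\},$$
read as $D$ when $\sigma=0$. Then
$$\sum_{i=1}^nm_{ki}q_{ki}\le D/2.\tag{11}$$
Indeed, if $\sigma=0$, every term vanishes by (9). If $\sigma>0$, the sum is at most
$$\frac{8\varepsilon D}{\sigma^2}\sum_im_{ki}\alpha_{ki}^2+\sum_{i:\,\alpha_{ki}>0}m_{ki}\le\frac D4+\frac D4.$$

Given $x$, let $\kappa$ be the largest index with $r_\kappa(x/\lambda)\ne0$, or $\kappa=1$ if there is none. The term $h_\kappa$ contributes the summand $z=a\alpha_{\kappa i}\nabla\rho(r_\kappa(x/\lambda))$ to block $\kappa$ of $\nabla f_i(x)$. Define $g_i(x;\xi)$ to be $\nabla f_i(x)$ with this summand replaced by $Q_{q_{\kappa i}}z$. If $\alpha_{\kappa i}=0$, nothing is replaced.

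This estimator is unbiased. Its variance is $0$ if $\alpha_{\kappa i}=0$, and otherwise is at most $8\varepsilon\alpha_{\kappa i}^2(D/q_{\kappa i}-1)\le\sigma^2$. It also has the following property for every $\xi$.

> (∗) If $x\in X_k$, then $g_i(x;\xi)$ vanishes in all blocks after $k$ and has at most $q_{ki}$ non-zero coordinates in block $k$.

To see this, apply part 3 of Lemma B.1. It shows that $\kappa\le k$, that $\nabla f_i(x)$ vanishes after block $k$, and that its block $k$ equals $a\alpha_{ki}\nabla\rho(r_k(x/\lambda))$. If this vector is zero, so is block $k$ of $g_i(x;\xi)$. If not, then $\kappa=k$ and the vector has been sparsified.

**(Step 3: Counting).** Fix any run. We prove by strong induction on $j$ that, for all $k\in\{1,\dots,K\}$,
$$t^j<\tau_k\ \Longrightarrow\ x^j\in X_k.\tag{12}$$
The case $j=0$ holds because $x^0=0$.

Suppose $t^j<\tau_k$. Each non-zero reply among $g^1,\dots,g^j$ has the form $g_i(x^p;\xi)$ with $p<j$. Its computation started at time $t^{p+1}\ge t^p$ and was delivered by time $t^j$. Since $t^p<\tau_k$, the induction hypothesis gives $x^p\in X_k$. By (∗), the reply vanishes after block $k$. For block $k$ itself, there are two cases.

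- The computation started before $\tau_{k-1}$. Then $k\ge2$ and $t^p<\tau_{k-1}$, so $x^p\in X_{k-1}$. By (∗), the reply vanishes in block $k$.
- The computation lies within $[\tau_{k-1},t^j]$. By (1), worker $i$ has at most $m_{ki}$ such computations. By (∗), each has at most $q_{ki}$ non-zero coordinates in block $k$.

By (11), the replies together expose at most $D/2$ coordinates of block $k$. The algorithm is zero-respecting, so $x^j\in X_k$. This proves (12). The theorem follows from (10) and the case $k=K$ of (12). ∎

## D Proof of Theorem 5.1

Take $\tau_k=\underline t_k$ from (2), and let all weights equal $1$. For $\underline t_{k-1}\le t<\underline t_k$, the integer $\sum_iN_i(\underline t_{k-1},t)$ is less than $\frac1{64}\max\{\lceil\sigma^2/\varepsilon\rceil,1\}$. It is therefore $0$ if $\sigma^2\le\varepsilon$, and at most $\sigma^2/(32\varepsilon)$ otherwise. Letting $t\uparrow\underline t_k$ gives (9), which is trivial for an empty window. Theorem C.1 now gives (3) with $f_i=f$.

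The condition in (2) for $k=1$ fails at $t=0$, so $\underline t_K\ge\underline t_1>0$. Every finite $t^j\le\frac12\underline t_K$ thus satisfies $t^j<\underline t_K$, including when $\underline t_K=\infty$. Hence (3) implies (4). ∎

## E Proof of Theorem 6.1

Take $\tau_k=\underline t_k$ from (5), and fix $k$.

If $m_{ki}=0$ for some $i$, give one such worker the weight $n$ and all others the weight $0$. Then (9) holds.

Otherwise, for all sufficiently large $t<\underline t_k$, every $N_i(\underline t_{k-1},t)$ is at least $1$, and so is their harmonic mean. By the minimality of $\underline t_k$, this mean is less than $\sigma^2/(32n\varepsilon)$. Letting $t\uparrow\underline t_k$ gives
$$H_k:=H(m_{k1},\dots,m_{kn})\le\frac{\sigma^2}{32n\varepsilon}.$$
Take $\alpha_{ki}=H_k/m_{ki}$, which is $0$ if $m_{ki}=\infty$. Then
$$\sum_i\alpha_{ki}=n,\qquad\sum_im_{ki}\alpha_{ki}^2=H_k\sum_i\alpha_{ki}=nH_k\le\frac{\sigma^2}{32\varepsilon}.$$
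Theorem C.1 gives (3), and (4) follows as in Appendix D. ∎

## F Auxiliary Lemma

The proofs of Theorems 5.1 and 6.1 are complete. The next lemma serves only to compare their sequences of times with the other sequences in [T].

**Lemma F.1.** *(a) In the homogeneous setup, $\bar t_k\le\underline t_{64k}$.*

*(b) Let $\underline t_k$ be given by (5). For $c_2,c_3>0$, let $t'_0=0$ and*
$$t'_k:=\min\Big\{t\ge t'_{k-1}:\ H\Big(\big(\lfloor c_3(V_i(t)-V_i(t'_{k-1}))\rfloor\big)_{i=1}^n\Big)\ge\max\Big\{\frac{c_2\sigma^2}{n\varepsilon},1\Big\}\Big\}.$$
*Then $t'_k\le\underline t_{Rk}$, where $R=\lceil2\max\{32c_2,1\}/c_3\rceil$.*

*Proof.* In (a), write $t'_k=\bar t_k$ and $R=64$. We use induction on $k$, and may assume $\underline t_{Rk}<\infty$. Let $b^1,\dots,b^R$ be the vectors $N(\underline t_{l-1},\underline t_l)$ for $R(k-1)<l\le Rk$. Since $t'_{k-1}\le\underline t_{R(k-1)}$,
$$W_i:=V_i(\underline t_{Rk})-V_i(t'_{k-1})\ge b_i^1+\dots+b_i^R.$$
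It suffices to check that $t=\underline t_{Rk}$ meets the condition defining $t'_k$.

In (a), take floors, sum over $i$, and use (2).

In (b), all $b_i^s\ge1$, so $c_3W_i\ge1$ and $\lfloor c_3W_i\rfloor\ge c_3W_i/2$. For positive $b$, the Cauchy–Schwarz inequality gives $nH(b)=\min\{\sum_ib_i\alpha_i^2:\sum_i\alpha_i=n\}$. Thus $H$ is monotone, homogeneous and superadditive, and
$$H\big((\lfloor c_3W_i\rfloor)_i\big)\ge\frac{c_3}2\sum_{s=1}^RH(b^s)\ge\frac{c_3R}2\max\Big\{\frac{\sigma^2}{32n\varepsilon},1\Big\}\ge\max\Big\{\frac{c_2\sigma^2}{n\varepsilon},1\Big\}.\qquad∎$$

The choice $c_2=2$, $c_3=1$ gives the sequence of Section 6.1, with $R=128$.

Now let $\Lambda=\log(L\Delta/\varepsilon)\ge1$. The choice $c_2=1/32$, $c_3=1/\Lambda$ gives the sequence of Theorem 6.1 of [T], with $R\le3\Lambda$. Hence $t'_{\lfloor c_1L\Delta/(3\varepsilon\Lambda)\rfloor}\le\underline t_K$. That theorem asserts the inequality in (4), for deterministic functions, at half of the time on the left. It therefore follows from our Theorem 6.1.

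## G The Upper Bounds

For completeness, we recall the argument of Tyurin & Richtárik (2023) and [T]. In each iteration, all workers compute stochastic gradients at the current point.

- Rennala SGD averages the first $S=\max\{\lceil\sigma^2/\varepsilon\rceil,1\}$ gradients that arrive.
- Malenia SGD takes $S=\max\{\lceil\sigma^2/\varepsilon\rceil,n\}$, waits until the workers' counts $B_i$ satisfy $H(B)\ge S/n$, and averages the $n$ local means. Here $S/n\le\max\{2\sigma^2/(n\varepsilon),1\}$.

In both cases, induction shows that iteration $k$ ends by time $\bar t_k$. Both estimators are unbiased and have variance at most $\sigma^2/S\le\varepsilon$. With step size $1/(2L)$, smoothness gives, for the iterates $y^k$,
$$\mathbb Ef(y^{k+1})\le\mathbb Ef(y^k)-\frac1{4L}\mathbb E\|\nabla f(y^k)\|^2+\frac{\varepsilon}{8L}.$$
Summing over $M=\lceil24L\Delta/\varepsilon\rceil$ iterations yields
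$$\frac1M\sum_{k=0}^{M-1}\mathbb E\|\nabla f(y^k)\|^2\le\frac{4L\Delta}M+\frac\varepsilon2\le\varepsilon.$$
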